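# Dimension Dependence of the Convergence Rate of Incremental Subgradient Methods under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cyclic and randomized incremental subgradient methods for convex problems in $\Re^n$ with bounded subgradients and quadratic growth. For stepsizes proportional to $p/k$, suitably normalized, Nedić and Bertsekas bounded the squared distance to the optimal set by $O(k^{-p})$ if $p<1$, and by $O(k^{-1}\ln k)$ if $p=1$. On quadratic functions the exponent is twice as large.

We show that the exponent $p$ can be improved in every dimension, but that the best improvement factor is $1+e^{-\Theta(n)}$. The factor is $2$ on the line and below $1.01$ already in the plane. At $p=1$ the logarithm can be replaced by a constant, and the best constant is $e^{\Theta(n)}$. For semialgebraic problems with a compact constraint set and a unique solution, every factor below $2$ is valid. When the dimension exceeds the number of iterations, the recursion behind the known estimates for the randomized method can hold with equality, for nonincreasing stepsizes and a stated range of initial distances.

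**Keywords:** incremental subgradient methods, quadratic growth, lower bounds, subgradient flow.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X,\tag{1}$$

where each $f_i:\Re^n\to\Re$ is convex and $X$ is closed and convex. We write $f^*$ for the optimal value, $X^*$ for the optimal set, and $d(x)$ for the Euclidean distance from $x$ to $X^*$. A prime denotes transposition and $\mathcal P_X$ is the projection on $X$.

Nedić and Bertsekas [11], [12] analyze two methods, both started at a point $x_0\in X$. The *cyclic method* sets $\psi_{0,k}=x_k$, computes

$$\psi_{i,k}=\mathcal P_X[\psi_{i-1,k}-\alpha_kg_{i,k}],\qquad g_{i,k}\in\partial f_i(\psi_{i-1,k}),\quad i=1,\dots,m,$$

and takes $x_{k+1}=\psi_{m,k}$. The *randomized method* draws an index $i_k$ uniformly and independently of the past, and takes

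$$x_{k+1}=\mathcal P_X[x_k-\alpha_kg_k],\qquad g_k\in\partial f_{i_k}(x_k).$$

To treat them together, we put $h_k=\alpha_k$ for the cyclic method and $h_k=\alpha_k/m$ for the randomized method. We also put $G=mC$, where $C$ bounds the subgradients of the components.

Suppose that $f(x)-f^*\ge\mu d(x)^2$ on $X$. Propositions 2.4, 2.8, 3.4, and 3.6 of [11] are all derived from the recursion

$$E\{d(x_{k+1})^2\}\le(1-2\mu h_k)E\{d(x_k)^2\}+h_k^2G^2.\tag{2}$$

For the diminishing stepsize

$$h_k=\frac{p}{2\mu(k+1)},\qquad p>0,\tag{3}$$

the resulting bound has order $k^{-p}$, $k^{-1}\ln k$, or $k^{-1}$, according as $p<1$, $p=1$, or $p>1$. The first case arises when $\mu$ is substantially overestimated, a danger emphasized by Nemirovski, Juditsky, Lan, and Shapiro [13]. However, the standard example $f(x)=\mu\|x\|^2$ gives $k^{-2p}$ rather than $k^{-p}$. Thus it confirms neither the exponent, nor the threshold $p=1$, nor the logarithm.

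Let $\theta_n$ be the supremum of all $\theta$ such that

$$E\{d(x_k)^2\}=O\big(k^{-\min\{1,\theta p\}}\big)\tag{4}$$

for both methods, all $p>0$, and all problems in $\Re^n$ with quadratic growth and bounded subgradients. Our main result is that $\theta_1=2$ and

$$1+e^{-24n}\le\theta_n\le\min\big\{1.0091,\ 1+56e^{-6n/5}\big\},\qquad n\ge2.\tag{5}$$

The upper bound comes from a function on which convergence is slow for an open set of starting points and every choice of subgradients. For $p=1$ we prove

$$E\{d(x_k)^2\}\le e^{63n}\frac{G^2}{\mu^2(k+1)}.\tag{6}$$

For $n\ge3$, the factor $e^{63n}$ cannot be reduced below $10^{-7}e^{6n/5}$. This holds for the randomized method with any $m$ and for the cyclic method with any $m\ge3$. The coefficients of $n$ in our upper and lower bounds differ, and we do not determine $\theta_n$ exactly for $n\ge2$.

Among later works on growth conditions, Bolte, Nguyen, Peypouquet, and Suter [3] and Johnstone and Moulin [9] give estimates that do not involve the dimension. Gürbüzbalaban, Ozdaglar, and Parrilo [8] improve the rate of the cyclic method under smoothness and strong convexity. The closest lower bound known to us is due to Wang [18]. It shows that, when the dimension exceeds the number of iterations, no subgradient-span method beats the recursion (2) with optimally tuned stepsizes. It does not give the rate for other stepsizes or in a fixed dimension.

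It is known that finite dimension constrains convex gradient flows. Manselli and Pucci [10] bound their length, and Siegel and Wojtowytsch [16] separate finite from infinite dimension in terms of the decay of the cost, without a growth condition. Convex functions with spiraling trajectories appear in Daniilidis, Ley, and Sabourau [7] and Bolte and Pauwels [4]. Our examples also spiral, and are designed to make the growth inequality almost tight at all scales.

Section 2 contains the improved estimates and Section 3 the examples that limit them. Section 4 treats the case of unrestricted dimension.

## 2 Improved Estimates in a Fixed Dimension

The following assumptions are in force throughout this section.

**Assumption 2.1:** (Quadratic Growth). The set $X^*$ is nonempty, and for some $\mu>0$ we have $f(x)-f^*\ge\mu d(x)^2$ for all $x\in X$.

**Assumption 2.2:** (Bounded Subgradients). With probability 1, for all $i$ and $k$, the subgradients of $f_i$ at $x_k$, and in the cyclic method also at $\psi_{i-1,k}$, have norm at most $C$.

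Let $E_k$ denote expectation given the history up to $x_k$. For every $y\in X$ determined by this history, both methods satisfy

$$E_k\{\|x_{k+1}-y\|^2\}\le\|x_k-y\|^2-2h_k\big(f(x_k)-f(y)\big)+h_k^2G^2.\tag{7}$$

This is Eq. (11), respectively Eq. (32), of [11]. Their derivations do not use the optimality of the comparison point (see also [12]).

Let $F=f-f^*$ on $X$ and $F=\infty$ elsewhere. We use the following facts from Brézis [6], Chapter III. For each $x\in X$ there is a unique Lipschitz curve $z(t)=S_tx$ in $X$ with $z(0)=x$ and $-\dot z(t)\in\partial F(z(t))$ for almost all $t\geq 0$. The maps $S_t$ form a nonexpansive semigroup, and $F(z(t))$ has derivative $-\|\dot z(t)\|^2$ almost everywhere.

By the subgradient inequality,

$$\|z(t)-y\|^2\le\|z(s)-y\|^2-2\int_s^t\big(F(z(r))-F(y)\big)\,dr,\qquad s\le t,\ y\in X.\tag{8}$$

Similarly, the derivative of $d(z)^2$ is $2\dot z'(z-\mathcal P_{X^*}[z])\le-2F(z)$. Hence

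$$e^{2\mu t}d(S_tx)^2\ \text{ is nonincreasing in }t.\tag{9}$$

Our first proposition shows that this quantity cannot remain nearly constant for long. If it did, the trajectory would pass through too many directions with almost nonpositive inner products. The argument is a continuous analog of Rankin's bound [15], and uses the standard trace bound on the rank of a matrix (see Alon [1]).

**Proposition 2.1:** Let $T=9n$ and $\epsilon=e^{-2T}/20$. Then for all $x\in X$,

$$d(S_{T/\mu}x)^2\le(1-\epsilon)e^{-2T}d(x)^2.$$

**Proof:** The case $d(x)=0$ is trivial. By translation and scaling, assume that $\mu=1$, $0\in X^*$, and $\|x\|=d(x)=1$. Suppose that the inequality fails, and write $F_t=F(z(t))$. By Eq. (9),

$$F_t\ge d(z(t))^2\ge(1-\epsilon)e^{-2t},\qquad 0\le t\le T.$$

Define $\chi(t)=F_t-(1-\epsilon)e^{-2t}\ge0$ and $V(t)=1-2\int_0^tF_r\,dr$. Eq. (8) with $y=0$ gives

$$(1-\epsilon)e^{-2t}\le\|z(t)\|^2\le V(t)=(1-\epsilon)e^{-2t}+\epsilon-2\int_0^t\chi(r)\,dr.$$

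In particular $\int_0^T\chi\le\epsilon/2$. With $\beta=1+\epsilon e^{2T}=21/20$, it follows that

$$e^{2t}V(t)\le\beta\quad(0\le t\le T),\qquad\int_0^Te^{2t}F_t\,dt\le\beta T.\tag{10}$$

Next use Eq. (8) with $y=z(t)$. Since $\|z(s)\|^2-2\int_s^tF_r\,dr\le V(t)$ and $\|z(t)\|^2\le V(t)$, we obtain

$$z(s)'z(t)\le V(t)+(t-s)F_t,\qquad s\le t.$$

Hence the symmetric kernel $W(s,t)=e^{s+t}z(s)'z(t)$ on $[0,T]^2$ satisfies $|W|\le\beta$ and

$$W(s,t)\le e^{-(t-s)}\big(\beta+(t-s)e^{2t}F_t\big),\qquad s\le t.$$

Integrating first in $s$ and using Eq. (10), we find $\iint\max\{W,0\}\le4\beta T$. On the other hand, $\iint W=\|\int_0^Te^tz(t)\,dt\|^2\ge0$. Therefore $\iint|W|\le8\beta T$ and $\iint W^2\le8\beta^2T$.

The $n\times n$ symmetric matrix $M=\int_0^Te^{2t}z(t)z(t)'\,dt$ has $\operatorname{tr}M\ge(1-\epsilon)T$ and $\operatorname{tr}(M^2)=\iint W^2$. The inequality $(\operatorname{tr}M)^2\le n\operatorname{tr}(M^2)$ now gives $9(1-\epsilon)^2\le8\beta^2=8.82$, which is false. **Q.E.D.**

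By iterating Proposition 2.1 and using Eq. (9) on the remaining interval, we obtain

$$d(S_tx)\le Ae^{-\lambda\mu t}d(x),\qquad x\in X,\ t\ge0,\tag{11}$$

with $A=2$ and

$$\lambda=1+\frac{\epsilon}{2T}=1+\frac{e^{-18n}}{360n}>1+e^{-24n}.$$

We pass to the methods by a comparison of a familiar type (see Peypouquet and Sorin [14]).

**Lemma 2.1:** For $k\le l$ and $\tau=h_k+\dots+h_{l-1}$, we have

$$E\{\|x_l-S_\tau x_k\|^2\}\le G^2\sum_{j=k}^{l-1}h_j^2.$$

**Proof:** Let $z_k=x_k$ and $z_{j+1}=S_{h_j}z_j$. Since $F$ is nonincreasing along the flow, Eq. (8) with $y=x_j$ gives

$$\|z_{j+1}-x_j\|^2\le\|z_j-x_j\|^2-2h_j\big(f(z_{j+1})-f(x_j)\big).$$

Add this to Eq. (7) at iteration $j$ with $y=z_{j+1}$. The function values cancel, leaving

$$E_j\{\|x_{j+1}-z_{j+1}\|^2\}\le\|x_j-z_j\|^2+h_j^2G^2.$$

Take expectations and sum over $j$. **Q.E.D.**

Put $r_k=(E\{d(x_k)^2\})^{1/2}$. Whenever Eq. (11) holds, Lemma 2.1 and Minkowski's inequality yield

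$$r_l\le A\exp\Big(-\lambda\mu\sum_{j=k}^{l-1}h_j\Big)r_k+G\Big(\sum_{j=k}^{l-1}h_j^2\Big)^{1/2}.\tag{12}$$

### 2.1 Constant Stepsize Rule

**Proposition 2.2:** Let Eq. (11) hold for some $A$ and $\lambda$, and let $0<\theta<\lambda$. There is a constant $L$, depending only on $A,\lambda,\theta$, such that for $h_k=h\le1/(2\mu)$ both methods satisfy

$$E\{d(x_k)^2\}\le L\Big(e^{-2\theta\mu hk}d(x_0)^2+\frac{hG^2}{\mu}\Big).$$

In particular, this holds for $\theta=1+e^{-24n}$, with $L$ depending only on $n$.

**Proof:** Choose $T_0\ge1$ with $Ae^{-(\lambda-\theta)T_0}\le1$. Let $b=\lceil T_0/(\mu h)\rceil$ and $\sigma=Gh\sqrt b$, so that $\sigma^2\le(T_0+1)hG^2/\mu$. By Eq. (12), $r_{k+b}\le e^{-\theta\mu hb}r_k+\sigma$. Therefore

$$r_{ib}\le e^{-\theta\mu hib}r_0+\frac{\sigma}{1-e^{-\theta T_0}}.$$

For $0\le j<b$, Eq. (12) also gives $r_{ib+j}\le Ae^{-\theta\mu hj}r_{ib}+\sigma$. Combine these inequalities and square. **Q.E.D.**

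### 2.2 Diminishing Stepsize Rule

The next proposition proves the lower bound in Eq. (5).

**Proposition 2.3:** Let Eq. (11) hold for some $A$ and $\lambda$, and let $0<\theta<\lambda$. Then both methods with the stepsize (3) satisfy Eq. (4). In particular, Eq. (4) holds for $\theta=1+e^{-24n}$.

**Proof:** By increasing $\theta$ slightly, we may assume that $\theta p\ne1$. Let $a_N=r_{N-1}$. For $1\le N\le\bar N$ we have $\sum_{j=N}^{\bar N-1}1/j\ge\ln(\bar N/N)$ and $\sum_{j\ge N}1/j^2\le2/N$. So Eq. (12) gives

$$a_{\bar N}\le A\Big(\frac N{\bar N}\Big)^{\lambda p/2}a_N+\frac{pG}{\mu\sqrt N}.\tag{13}$$

Choose an integer $B\ge2$ with $AB^{-\lambda p/2}\le B^{-\theta p/2}$. Then

$$a_{B^{i+1}}\le B^{-\theta p/2}a_{B^i}+\frac{pG}{\mu}B^{-i/2},$$

and summing a geometric series gives $a_{B^i}=O(B^{-i\min\{1,\theta p\}/2})$. Eq. (13) extends this bound to the indices between $B^i$ and $B^{i+1}$. **Q.E.D.**

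Thus the logarithm at $p=1$ disappears for each fixed problem. The following bound is uniform over all problems in $\Re^n$.

**Proposition 2.4:** For the stepsize (3) with $p=1$, both methods satisfy Eq. (6) for all $k\geq 0$.

**Proof:** Scale so that $\mu=G=1$. Since $d(x_0)^2\le f(x_0)-f^*\le d(x_0)$, we have $r_0\le1$. Put $b_N=\sqrt N\,r_{N-1}$. By Eq. (9), we may use Eq. (13) with $A=\lambda=1$, which gives

$$b_{\bar N}\le b_N+\sqrt{\bar N/N}.$$

Let $T$ and $\epsilon$ be as in Proposition 2.1, and let $B=\lceil e^{2T}\rceil$. If $\bar N=BN$, the stepsizes involved sum to at least $T$. Proposition 2.1 then contributes an additional factor $\sqrt{1-\epsilon}$ to the first term, so that

$$b_{BN}\le(1-\epsilon/2)b_N+\sqrt B.$$

Hence $b_{B^i}\le2\sqrt B/\epsilon$ for all $i$, and $b_N\le3\sqrt B/\epsilon$ for all $N$. Finally, $9B/\epsilon^2\le7200e^{54n}\le e^{63n}$. **Q.E.D.**

### 2.3 Problems for Which the Exponent Doubles

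**Proposition 2.5:** Assume one of the following:

(a) $n=1$.

(b) $f$ and $X$ are semialgebraic, $X$ is compact, and $X^*$ is a single point.

Then for every $\lambda\in(0,2)$, Eq. (11) holds with some $A$. Consequently, Eq. (4) holds for every $\theta<2$.

**Proof:** (a) By translation and reflection, assume that $0=\max X^*$ and $z(0)=b>0$. Let $z(t)=a>0$. Every subgradient of $F$ at $x\in(0,b]$ is at least $F(x)/x\ge\mu x$. Hence $z$ decreases strictly on $[0,t]$, and $t=\int_a^bdx/g(x)$, where $g$ is the left derivative of $F$.

Write $s_+=\max\{s,0\}$. For $x\in[a,b]$ we have $g(x)\ge\mu a$, so

$$\frac1{g(x)}=\int_{\mu a}^\infty\frac{2(c-g(x))_+}{c^3}\,dc.$$

Since $g$ is nondecreasing,

$$\int_0^b(c-g(x))_+\,dx=\max_{0\le x\le b}\{cx-F(x)\}\le\min\Big\{\frac{c^2}{4\mu},\,cb\Big\}.$$

Exchange the integrals and split at $c=4\mu b$. This gives $t\le(\ln(4b/a)+1)/(2\mu)$, which is Eq. (11) with $\lambda=2$ and $A=4e$.

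(b) Let $X^*=\{0\}$. We claim that for some $\rho>0$,

$$\|g\|^2\ge2\lambda\mu F(x)\qquad\text{if }x\in X,\ \|x\|\le\rho,\ g\in\partial F(x).\tag{14}$$

We use the curve selection argument customary for Łojasiewicz inequalities. If the claim fails, then $(0,0)$ is in the closure of the semialgebraic set

$$\{(x,g)\mid x\in X,\ g\in\partial F(x),\ \|g\|^2<2\lambda\mu F(x)\}.$$

By the curve selection lemma [2], this set contains a semialgebraic curve $(x(s),g(s))$ tending to $(0,0)$ as $s\downarrow0$. On this curve $F>0$, and there are termwise differentiable Puiseux expansions

$$x(s)=s^av+\cdots,\qquad F(x(s))=cs^b+\cdots,$$

with $v\ne0$ and $a,b,c>0$. The subgradient inequality implies $\frac d{ds}F(x(s))=g(s)'\dot x(s)$ for small $s>0$. Hence

$$\frac{\|g(s)\|^2}{F(x(s))}\ge\frac{b^2c}{a^2\|v\|^2}\,s^{b-2a}(1+o(1)).$$

By quadratic growth, either $b<2a$, or $b=2a$ and $c\ge\mu\|v\|^2$. In both cases the lower limit is at least $4\mu>2\lambda\mu$, a contradiction.

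By Eq. (9) and compactness, there is a time $t_0$ after which all trajectories satisfy $\|z(t)\|\le\rho$. Eq. (8) gives $F(z(t_0+1))\le\|z(0)\|^2/2$. Eq. (14) then yields

$$\mu\|z(t)\|^2\le F(z(t))\le\tfrac12e^{-2\lambda\mu(t-t_0-1)}\|z(0)\|^2,\qquad t\ge t_0+1.$$

Together with Eq. (9) for smaller $t$, this proves Eq. (11). **Q.E.D.**

For $m=1$, $f(x)=\mu\|x\|^2$, and $p<1$, the iteration is $x_{k+1}=(1-p/(k+1))x_k$. So the number $2$ cannot be increased, and $\theta_1=2$.

## 3 Slow Convergence in a Fixed Dimension

Fix $n\ge2$ and define

$$\delta=\delta_n=\begin{cases}e^{-3\pi/2}&\text{if }2\le n\le7,\\ \frac32e^{-6(n-3)/5}&\text{if }n\ge8,\end{cases}\qquad u=1-\delta,\qquad\omega=\sqrt{1-2\delta}.$$

Then $\delta\le e^{-3\pi/2}<0.009$ and $\delta\le55e^{-6n/5}$, so $1/u$ is at most the right-hand side of Eq. (5).

We will construct a convex function with growth constant $u$ that has a trajectory $\xi(t)=e^{-t}y(t)$, where $y$ moves on the unit sphere. The following inequality is what convexity requires of $y$, with a margin.

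**Lemma 3.1:** There are $c>0$ and a curve $y:\Re\to\Re^n$ with Lipschitz derivative such that $\|y\|=1$, $\|\dot y\|=\omega$, and for all $t,\tau\in\Re$,

$$H(t,\tau):=ue^{-2\tau}+\delta-e^{-\tau}Q(t,\tau)\ge c(1-e^{-\tau})^2,\tag{15}$$

where $Q(t,\tau)=(y(t)-\dot y(t))'y(t+\tau)$.

**Proof:** For any curve on the sphere with speed $\omega$, we have $\dot y(t)'y(t)=0$, and hence $Q\le1+\omega^2|\tau|$. For $\tau\le0$ this gives

$$e^\tau H=\cosh\tau+\omega^2\sinh|\tau|-Q\ge\cosh\tau-1,$$

which is Eq. (15) with $c=1/2$. For $\tau>0$ it suffices to bound $H$ below, uniformly in $t$, by a positive multiple of $\tau^2$ near $0$ and by a positive constant on each interval $[\tau_0,\infty)$ with $\tau_0>0$.

For $a\in\{1,1/3\}$, let $\nu=\omega/\sqrt a$ and

$$Q_a(\tau)=1-a+a(\cos\nu\tau-\nu\sin\nu\tau),\qquad H_a(\tau)=ue^{-2\tau}+\delta-e^{-\tau}Q_a(\tau).$$

Then $H_a(0)=0$ and

$$e^\tau\frac{dH_a}{d\tau}=1-a+(a+\omega^2)\cos\nu\tau-2ue^{-\tau}.$$

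The right-hand side vanishes at $0$, has slope $2u$ there, and is concave on $[0,\pi/(2\nu)]$. So $H_a(\tau)=u\tau^2+O(\tau^3)$, and on this interval $H_a$ first increases and then possibly decreases. Consequently,

$$H_a(\pi/(2\nu))>0\quad\Longrightarrow\quad H_a>0\ \text{ on }(0,\pi/(2\nu)].\tag{16}$$

*The case $n\le7$.* Let $y(t)=(\cos\omega t,\sin\omega t,0,\dots,0)$, so that $Q=Q_1$. The derivative of $e^{-\tau}Q_1(\tau)$ is $-(1+\omega^2)e^{-\tau}\cos\omega\tau$. Its maximum over $\tau\ge\pi/(2\omega)$ is therefore attained at $\omega\tau=3\pi/2$, and equals $\omega e^{-3\pi/(2\omega)}<\delta$. Thus $H$ is bounded away from zero for $\tau\ge\pi/(2\omega)$, and Eq. (16) covers the remaining interval.

*The case $n\ge8$.* We use overlapping raised-cosine windows, as in signal processing. Let $\Psi$ have period $2\pi n/3$, with $\Psi(s)=1-\cos s$ on $[0,2\pi]$ and $\Psi=0$ on $[2\pi,2\pi n/3]$. Let $\nu=\sqrt3\,\omega\in[1.7,\sqrt3]$ and

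$$y_j(t)=\frac{\sqrt2}{3}\,\Psi\Big(\nu t-\frac{2\pi j}{3}\Big),\qquad j=1,\dots,n.$$

Modulo the period, exactly three of the arguments lie in $[0,2\pi)$. They are $s_i=s_0+2\pi i/3$, $i=0,1,2$, with $s_0\in[0,2\pi/3)$. The sums of $\cos s_i$, $\sin s_i$, $\cos2s_i$, and $\sin2s_i$ all vanish, so $\|y\|=1$ and $\|\dot y\|^2=\nu^2/3=\omega^2$. With $\sigma=\nu\tau$,

$$Q=\frac29\sum_{i=0}^2(1-\cos s_i-\nu\sin s_i)\,\Psi(s_i+\sigma).\tag{17}$$

We distinguish three ranges of $\sigma$.

(i) Let $0<\sigma\le2\pi/3$. Only $s_2+\sigma$ can exceed $2\pi$, and the corresponding coefficient in Eq. (17) is nonnegative. Replacing $\Psi$ by $1-\cos$ therefore gives $Q\le Q_{1/3}(\tau)$, so $H\ge H_{1/3}$. For $\sigma\in[\pi/2,2\pi/3]$ we have $\tau<1.24$ and

$$Q_{1/3}(\tau)\le\frac{2-1.7\sqrt3/2}{3}<0.18<ue^{-\tau}.$$

Thus $H_{1/3}\ge\delta$ there, and Eq. (16) covers the smaller values of $\sigma$.

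(ii) Let $2\pi/3\le\sigma\le2\pi(n-3)/3$. All arguments $s_i+\sigma$ lie in the first period, and the term $i=2$ vanishes. Put $A_i=1-\cos s_i-\sqrt3\sin s_i$ and $b=s_0/2\in[0,\pi/3)$. From $A_i=4\sin(s_i/2)\sin(s_i/2-\pi/3)$ we get

$$A_1\ge0,\qquad A_0=-rA_1,\qquad r=\frac{\sin(\pi/3-b)}{\sin(\pi/3+b)}\in(0,1].$$

We claim that $\Psi(s_1+\sigma)\le r^2\Psi(s_0+\sigma)$. This is clear if $s_1+\sigma\ge2\pi$. Otherwise $\beta=b+\sigma/2$ lies in $[b+\pi/3,2\pi/3)$, and the two values of $\Psi$ are $2\sin^2(\beta+\pi/3)$ and $2\sin^2\beta$. On this interval the ratio $\sin(\beta+\pi/3)/\sin\beta$ is positive and decreasing, with initial value $r$. This proves the claim.

It follows that

$$\sum_iA_i\Psi(s_i+\sigma)\le(r^2-r)A_1\Psi(s_0+\sigma)\le0.$$

The coefficients in Eq. (17) equal $\omega A_i+(1-\omega)(1-\cos s_i)$. Hence

$$Q\le(1-\omega)\,y(t)'y(t+\tau)\le1-\omega\le2\delta.$$

Since $\tau\ge2\pi/(3\sqrt3)>6/5$, we have $e^{-\tau}<1/3$, and so $H\ge\delta/3$.

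(iii) Let $\sigma\ge2\pi(n-3)/3$. Then $\tau\ge6(n-3)/5$ and $Q\le\sqrt2$, so $H\ge(1-2\sqrt2/3)\delta>0$. **Q.E.D.**

We now define a function as a supremum of prescribed affine minorants, as is usual in convex interpolation (see Taylor, Hendrickx, and Glineur [17]). Tilting these minorants creates a kink along the curve, which will trap the iterates. Let $\xi(t)=e^{-t}y(t)$, so that $\|\dot\xi(t)\|^2=2ue^{-2t}$. Define

$$\ell_{t,v}(z)=ue^{-2t}+(v-\dot\xi(t))'(z-\xi(t)),$$

$$\phi(z)=\sup\big\{\ell_{t,v}(z)\mid t\ge0,\ v'\dot\xi(t)=0,\ \|v\|\le\kappa e^{-t}\big\},\qquad\hat\phi(z)=\max\{\phi(z),u\|z\|^2\}.$$

To choose $\kappa$, note that

$$ue^{-2(t+\tau)}-\ell_{t,0}(\xi(t+\tau))=e^{-2t}H(t,\tau).$$

Also, for some constant $L$ and all $v$ orthogonal to $\dot\xi(t)$,

$$|v'(\xi(t+\tau)-\xi(t))|\le L\|v\|e^{-t}(1-e^{-\tau})^2.$$

This follows from Taylor's formula if $|\tau|\le1$, and from the triangle inequality otherwise. We take $\kappa=\min\{\delta/2,c/L\}$. By Eq. (15), no $\ell_{t,v}$ then exceeds $u\|\cdot\|^2$ on the curve, so

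$$\phi(\xi(t))=\hat\phi(\xi(t))=ue^{-2t},\qquad t\ge0.\tag{18}$$

The slope of $\ell_{t,v}$ has norm at most $2e^{-t}$, and $\ell_{t,v}(0)\le-\delta e^{-2t}/2$. Moreover, $\ell_{t,0}(z)\to0$ as $t\to\infty$. Hence $\phi$ is Lipschitz with constant $2$, and

$$0\le\phi(z)\le\hat\phi(z)\le2\|z\|^2/\delta.$$

The subgradient inequality at $z+\|z\|g/\|g\|$ shows that any subgradient $g$ of either function at $z\ne0$ satisfies $\|g\|\le8\|z\|/\delta$.

Consider the discs

$$D_\eta(t)=\{\xi(t)+w\mid w'\dot\xi(t)=0,\ \|w\|\le\eta e^{-t}\}.$$

For every $\eta>0$, their union over $t\in[1,3]$ contains a neighborhood of $\xi(2)$. Indeed, fix a small $s>0$. For $z$ close enough to $\xi(2)$, the function $(z-\xi(t))'\dot\xi(t)$ is positive at $t=2-s$ and negative at $t=2+s$. At a zero in between, we have $z\in D_\eta(t)$.

**Lemma 3.2:** For every $\gamma\in(0,1)$ there are $\eta\in(0,\delta]$ and $\bar h>0$ with the following property. If $t\ge1$, $z\in D_\eta(t)$, $0<h\le\bar h$, and $g$ is a subgradient of $\phi$ or $\hat\phi$ at $z$, then

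$$z-hg\in D_\eta(t+\tau)\qquad\text{for some }\tau\in[(1-\gamma)h,(1+\gamma)h].$$

**Proof:** Let $\psi$ be the function in question, and rescale by setting

$$w=e^t(z-\xi(t)),\qquad\tilde g=e^tg,\qquad b=e^t\dot\xi(t),\qquad\Delta(\tau)=e^t(\xi(t+\tau)-\xi(t)).$$

Then $w'b=0$, $\|w\|\le\eta$, $\|b\|^2=2u$, and $\|\tilde g\|=O(1)$. For $|\tau|\le1$ we have $\Delta(\tau)=\tau b+O(\tau^2)$ and $\dot\Delta(\tau)=b+O(|\tau|)$. All implied constants are independent of $t,z,g,h,\eta$.

Choosing $v$ parallel to $w$ in the definition of $\phi$ gives $e^{2t}\psi(z)\ge u+\kappa\|w\|$. By Eq. (18) and the subgradient inequality,

$$ue^{-2\tau}\ge u+\kappa\|w\|+\tilde g'(\Delta(\tau)-w),\qquad|\tau|\le1.$$

Taking $\tau=0$, and then $\tau=\pm\sqrt\eta$, we obtain

$$\tilde g'w\ge\kappa\|w\|,\qquad\tilde g'b=-2u+O(\sqrt\eta).\tag{19}$$

Let $w_\tau=w-h\tilde g-\Delta(\tau)$, which equals $e^t(z-hg-\xi(t+\tau))$. For $0\le\tau\le2h$, the second relation in Eq. (19) gives

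$$w_\tau'\dot\Delta(\tau)=2u(h-\tau)+O(h\sqrt\eta+h^2).$$

Fix $\eta\le\kappa/4$ so small that, for all sufficiently small $h$, this expression has opposite signs at $\tau=(1\pm\gamma)h$. Let $\tau$ be a zero between these values. The first relation in Eq. (19) and $w'b=0$ yield

$$\|w_\tau\|^2\le\|w\|^2-2\kappa h\|w\|+O(h^2)\le\max\{0,\eta^2-2\kappa h\eta\}+O(h^2),$$

where we used convexity in $\|w\|\in[0,\eta]$. For sufficiently small $h$, the right-hand side is at most

$$\eta^2-\kappa h\eta\le\eta^2(1-4h)\le\eta^2e^{-2\tau}.$$

Thus $z-hg\in D_\eta(t+\tau)$. **Q.E.D.**

Our first example is the problem

$$X=\Re^n,\qquad f_1=\dots=f_m=\hat\phi/m.\tag{20}$$

It has $X^*=\{0\}$ and satisfies Assumption 2.1 with $\mu=u$. Other values of $\mu$ are obtained by scaling. An iteration of the randomized method is one subgradient step on $\hat\phi$ with stepsize $h_k$, and a cycle of the cyclic method is $m$ such steps with stepsize $h_k/m$. The runs considered below are bounded, so Assumption 2.2 holds as well.

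### 3.1 Constant Stepsize Rule

**Proposition 3.1:** Let $n\ge2$ and $\theta>1/(1-\delta_n)$. For problem (20) there are $\bar h>0$ and a neighborhood $U$ of $\xi(2)$ such that, for $x_0\in U$, $h_k=h\le\bar h$, and every choice of subgradients, both methods satisfy

$$d(x_k)^2\ge0.9\,e^{-2\theta\mu hk}d(x_0)^2,\qquad k\ge0.$$

**Proof:** Apply Lemma 3.2 with $1+\gamma\le\theta u$, and let $U$ be contained in the union of the discs $D_\eta(t)$, $t\in[1,3]$. By induction, $x_k\in D_\eta(t_k)$ with $t_k\le t_0+\theta\mu hk$. The result follows from $\|x_k\|\ge(1-\eta)e^{-t_k}$, $\|x_0\|\le(1+\eta)e^{-t_0}$, and $\eta<0.01$. **Q.E.D.**

Here $G$ is independent of $h$. Letting $h\to0$ with $hk$ fixed and large, we see that the estimate of Proposition 2.2 cannot hold in general for any $\theta>1/(1-\delta_n)$.

### 3.2 Diminishing Stepsize Rule

The first stepsizes in Eq. (3) may exceed $\bar h$. We deal with them by running the method backward.

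**Lemma 3.3:** Let $\psi:\Re^n\to\Re$ be convex with $\psi(z)\le a\|z\|^2+b$, and let $h>0$ satisfy $2ha<1$. For every $z^+$ there is a $z$ with $\partial\psi(z)=\{(z-z^+)/h\}$.

**Proof:** The function $\frac12\|\cdot-z^+\|^2-h\psi$ is continuous and coercive, so it has a minimizer $z$. Let $g\in\partial\psi(z)$. Replacing $\psi$ by $\psi(z)+g'(\cdot-z)$ gives a majorant of this function with the same value at $z$. So $z$ also minimizes the majorant, and $z-z^+=hg$. **Q.E.D.**

We can now prove the upper bound in Eq. (5).

**Proposition 3.2:** Let $n\ge2$, $\theta>1/(1-\delta_n)$, and $0<p<1$. Apply either method to problem (20) with the stepsize (3). There is a nonempty open set of starting points such that, for every choice of subgradients,

$$\liminf_{k\to\infty}k^{\theta p}d(x_k)^2>0.$$

**Proof:** Take $\eta$, $\bar h$, and $U$ as in Proposition 3.1, and choose $k_0$ with $h_{k_0}\le\bar h$. The function $\hat\phi-u\|\cdot\|^2$ is bounded above, and $2uh_k\le p<1$. By applying Lemma 3.3 finitely many times, we find a starting point whose run reaches $x_{k_0}=\xi(2)$, with a unique subgradient at every preceding step. Since $\partial\hat\phi$ is upper semicontinuous, all runs from a neighborhood of this starting point have $x_{k_0}\in U$.

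For $k\ge k_0$, Lemma 3.2 gives $x_k\in D_\eta(t_k)$ with

$$t_k\le3+\theta\mu\sum_{j=k_0}^{k-1}h_j\le\frac{\theta p}{2}\ln k+O(1).$$

Since $\|x_k\|\ge(1-\eta)e^{-t_k}$, the result follows. **Q.E.D.**

For $p=1$ we add one coordinate, which the method keeps at a distance of order $h_k$ from its optimal value whenever a nonlinear component is processed. Its contribution to the cost allows the other coordinates to converge more slowly than $1/\sqrt k$ for a long time.

**Proposition 3.3:** Let $n\ge3$ and $\mu,C>0$. Consider the randomized method with any $m$, or the cyclic method with any $m\ge3$, using the stepsize (3) with $p=1$. There are a problem in $\Re^n$ and a starting point such that, for every choice of subgradients, Assumptions 2.1 and 2.2 hold and

$$\sup_{k\ge0}\,(k+1)\,d(x_k)^2\ge10^{-7}e^{6n/5}\,\frac{m^2C^2}{\mu^2}.$$

**Proof:** Scale so that $\mu=G=1$. Then $C=1/m$ and $h_k=1/(2(k+1))$. Let $\delta,u,\xi,\phi$ be the objects constructed above in dimension $n-1$. Apply Lemma 3.2 with $\gamma=\delta/2$, and choose $k_0$ with $h_{k_0}\le\bar h$. For $(z,w)\in\Re^{n-1}\times\Re$, define

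$$\rho^2=\frac{10^{-4}}{k_0+1},\qquad\Phi(z)=u\rho^2\phi(z/\rho),\qquad f(z,w)=\max\Big\{\Phi(z)+\frac{|w|}{10},\ \|z\|^2+w^2\Big\}.$$

The function $f$ has the unique minimizer $0$ and satisfies the growth condition with $\mu=1$. Its subgradients have norm at most $1/5$ on the set

$$Y=\{(z,w)\mid\|z\|\le1/20,\ |w|\le1/16\}.$$

Suppose that a point satisfies

$$\frac{h_k}{40}\le|w|\le\frac1{16},\qquad\|z\|^2-\Phi(z)\le\frac{4\cdot10^{-4}}{k+1}.\tag{21}$$

Then $|w|/10-w^2\ge3h_k/3200>4\cdot10^{-4}/(k+1)$, so the first term in the maximum is strictly the larger. We show by induction along the run that Eq. (21) holds whenever a multiple of $f$ is processed in an iteration $k<K$, where $K$ is defined below.

*The coordinate $w$ in the randomized method.* Take $X=Y$ and $f_i=f/m$. Let $s_k=h_k-h_{k+1}+h_{k+2}-\cdots$. Then $s_k+s_{k+1}=h_k$, and $h_k/2\le s_k\le h_k$ because $\{h_k\}$ is convex and decreases to zero. Starting from $w_0=s_0/10$, the iteration gives $w_k=(-1)^ks_k/10$. This satisfies the first part of Eq. (21).

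*The coordinate $w$ in the cyclic method.* Take $X=Y\cap\{w\ge0\}$, $w_0=0$, and $l=\lfloor m/3\rfloor$. Let the first $l$ components equal $-w/(8l)$, the next $l$ equal $f/l$, the next $l$ equal $w/(8l)$, and the rest equal zero. They sum to $f$, and their subgradients on $X$ have norm at most $1/(5l)\le1/m$. In cycle $k$, the first group raises $w$ from $0$ to $h_k/8$. The second lowers it to $h_k/40$, and the third, with the projection, returns it to $0$. Again the first part of Eq. (21) holds.

*The coordinates $z$.* In both cases, $\zeta=z/\rho$ undergoes subgradient steps on $\phi$ whose stepsizes in iteration $k$ add up to $uh_k$. Since $\phi$ is Lipschitz, Lemma 3.3 lets us choose $z_0$ so that $\zeta_{k_0}=\xi(1)$. Every point of an iteration $k<k_0$ then satisfies

$$\|\zeta\|\le1+2\sum_{j=k}^{k_0-1}h_j\le2+\ln\frac{k_0+1}{k+1}\le2\sqrt{\frac{k_0+1}{k+1}}.$$

Since $\Phi\ge0$, the second part of Eq. (21) holds for $k<k_0$.

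From $k_0$ on, Lemma 3.2 gives $\zeta_k\in D_\eta(t_k)$, where $t_{k_0}=1$ and

$$t_{k+1}-t_k\le u(1+\delta/2)h_k\le(1-\delta/2)h_k.$$

If these steps continued indefinitely, the quantity $N_k=(k+1)e^{-2t_k}/(k_0+1)$ would tend to infinity. Let $K\ge k_0$ be the first index with $N_K>1/\delta$. In an iteration $k$ with $k_0\le k<K$, each point $\zeta$ lies in some $D_\eta(t)$ with $t\ge t_k$. There $\phi(\zeta)\ge ue^{-2t}$ and $\|\zeta\|\le(1+\delta)e^{-t}$, so

$$\|z\|^2-\Phi(z)\le\big((1+\delta)^2-u^2\big)\rho^2e^{-2t}\le\frac{4\cdot10^{-4}\,\delta N_k}{k+1}.$$

This proves the second part of Eq. (21). In both phases $\|z\|\le1/50$, so the projection does not affect $z$, and the induction is complete.

Finally, $\delta=\delta_{n-1}\le183e^{-6n/5}$, and hence

$$(K+1)\|z_K\|^2\ge10^{-4}u^2N_K\ge10^{-4}u^2/\delta\ge10^{-7}e^{6n/5}.$$

**Q.E.D.**

In the randomized examples the components are identical, so the runs are deterministic when all components use the same rule for selecting subgradients. The lower bounds therefore apply to the expectations in Eqs. (4) and (6). Propositions 2.4 and 3.3 together show that the best constant in Eq. (6) is $e^{\Theta(n)}$, and that the dependence on $m$ through $G^2=m^2C^2$ is necessary.

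## 4 Exactness of the Basic Recursion in High Dimension

We finally show that the logarithm at $p=1$ does occur if the dimension may grow with the number of iterations. In fact, the whole recursion (2) can be an equality. As in Wang [18] and in the classical lower bounds (see Bubeck [5], Section 3.5), each step brings in a new coordinate. Here, however, the stepsizes need not be optimally tuned. Unlike the examples of Section 3, this one depends on a particular choice of subgradients.

**Proposition 4.1:** Let $\mu,G>0$ and $h_0\ge h_1\ge\dots>0$, and let

$$\frac{h_0G^2}{2\mu}\le U_0\le\frac{G^2}{4\mu^2},\qquad U_{k+1}=(1-2\mu h_k)U_k+h_k^2G^2.$$

For every $K\ge1$ and $m\ge1$ there are a problem in $\Re^{K+1}$, a starting point, and a choice of subgradients such that Assumptions 2.1 and 2.2 hold with $C=G/m$, and the randomized method satisfies $d(x_k)^2=U_k$ for $k=0,\dots,K$. For $m=1$ the same is true of the cyclic method.

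**Proof:** Scale so that $\mu=G=1$, in which case $h_k\le1/2$. From

$$U_{k+1}-h_k/2=(1-2h_k)(U_k-h_k/2)$$

we see by induction that $U_k\ge h_k/2$. Hence $U_{k+1}\le U_k\le1/4$.

Let $e_0,\dots,e_K$ be an orthonormal basis and let $P_0=0$. Write $s_k=U_k-2\|P_k\|^2$, and define recursively for $k<K$

$$c_k=\sqrt{1-4\|P_k\|^2},\qquad q_k=\frac{s_k}{c_k},\qquad g_k=2P_k+c_ke_k,\qquad P_{k+1}=P_k+q_ke_k-h_kg_k.$$

We check that $s_k\ge0$, which makes these definitions valid. This holds for $k=0$. If $s_k\ge0$, then $c_k^2=1-2U_k+2s_k>2s_k$, so $2q_k^2\le s_k$. The vector $P_k$ is in the span of $e_0,\dots,e_{k-1}$, so $\|g_k\|=1$ and $g_k'(P_k+q_ke_k)=U_k$. Therefore

$$\|P_{k+1}\|^2=\|P_k\|^2+q_k^2+U_{k+1}-U_k,\qquad s_{k+1}=s_k-2q_k^2+U_k-U_{k+1}\ge0.\tag{22}$$

Set $q_K=(U_K-\|P_K\|^2)^{1/2}$ and $x_k=P_k+\sum_{j=k}^Kq_je_j$. By Eq. (22), $\|x_k\|^2=U_k$ for $k\le K$. Also $x_{k+1}=x_k-h_kg_k$ and $g_k'x_k=U_k$ for $k<K$. We claim that

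$$g_k'x_j\le U_j,\qquad k<K,\ j\le K.\tag{23}$$

For $j=k+1$ we have $g_k'x_{k+1}=U_k-h_k\le U_{k+1}$. For $k<j<K$ we have $g_k'g_j=2g_k'P_j=2g_k'x_j$, so $g_k'x_{j+1}=(1-2h_j)g_k'x_j$. Induction on $j$ gives Eq. (23) for all $j>k$.

Now fix $j$ and put $b_k=g_k'x_j=2P_k'x_j+s_k$ for $j\le k<K$. Then $b_j=U_j$, and by Eq. (22),

$$b_{k+1}=(1-2h_k)b_k+U_k-U_{k+1}\le(1-2h_k)b_k+2h_kU_k.$$

Since $U_k\le U_j$, induction on $k$ gives $b_k\le U_j$. This proves Eq. (23).

Let $X$ be the ball of radius $1/2$ about the origin, and let

$$f(x)=\max\Big\{\|x\|^2,\ \max_{k<K}g_k'x\Big\},\qquad f_i=f/m.$$

Then $X^*=\{0\}$, Assumption 2.1 holds with $\mu=1$, and all subgradients of $f$ on $X$ have norm at most $1$. By Eq. (23), $g_k\in\partial f(x_k)$. Thus the method generates $x_0,\dots,x_K$ when it uses the subgradients $g_k/m$. **Q.E.D.**

For the stepsize (3) with $p=1$ and $U_0=G^2/(4\mu^2)$, Proposition 4.1 gives

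$$d(x_k)^2=\frac{G^2}{4\mu^2k}\sum_{j=1}^k\frac1j,\qquad1\le k\le K.$$

So the logarithmic estimate in Proposition 3.6 of [11] is asymptotically exact, including its constant, among estimates that do not involve $n$. By Proposition 2.4, no problem of fixed dimension attains it as $k\to\infty$.

## References

[1] Alon N. (2009), "Perturbed Identity Matrices Have High Rank: Proof and Applications," *Combinatorics, Probability and Computing*, 18, 3–15.

[2] Bochnak J., Coste M., and Roy M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.

[3] Bolte J., Nguyen T. P., Peypouquet J., and Suter B. W. (2017), "From Error Bounds to the Complexity of First-Order Descent Methods for Convex Functions," *Mathematical Programming*, 165, 471–507.

[4] Bolte J., and Pauwels E. (2020), "Curiosities and Counterexamples in Smooth Convex Optimization," arXiv:2001.07999.

[5] Bubeck S. (2015), "Convex Optimization: Algorithms and Complexity," *Foundations and Trends in Machine Learning*, 8, 231–357.

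[6] Brézis H. (1973), *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam.

[7] Daniilidis A., Ley O., and Sabourau S. (2010), "Asymptotic Behaviour of Self-Contracted Planar Curves and Gradient Orbits of Convex Functions," *Journal de Mathématiques Pures et Appliquées*, 94, 183–199.

[8] Gürbüzbalaban M., Ozdaglar A., and Parrilo P. A. (2019), "Convergence Rate of Incremental Gradient and Incremental Newton Methods," *SIAM Journal on Optimization*, 29, 2542–2565.

[9] Johnstone P. R., and Moulin P. (2020), "Faster Subgradient Methods for Functions with Hölderian Growth," *Mathematical Programming*, 180, 417–450.

[10] Manselli P., and Pucci C. (1991), "Maximum Length of Steepest Descent Curves for Quasi-convex Functions," *Geometriae Dedicata*, 38, 211–227.

[11] Nedić A., and Bertsekas D. P. (2001), "Convergence Rate of Incremental Subgradient Algorithms," in *Stochastic Optimization: Algorithms and Applications*, S. Uryasev and P. M. Pardalos (Eds.), Kluwer.

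[12] Nedić A., and Bertsekas D. P. (2001), "Incremental Subgradient Methods for Nondifferentiable Optimization," *SIAM Journal on Optimization*, 12, 109–138.

[13] Nemirovski A., Juditsky A., Lan G., and Shapiro A. (2009), "Robust Stochastic Approximation Approach to Stochastic Programming," *SIAM Journal on Optimization*, 19, 1574–1609.

[14] Peypouquet J., and Sorin S. (2010), "Evolution Equations for Maximal Monotone Operators: Asymptotic Analysis in Continuous and Discrete Time," *Journal of Convex Analysis*, 17, 1113–1163.

[15] Rankin R. A. (1955), "The Closest Packing of Spherical Caps in n Dimensions," *Proceedings of the Glasgow Mathematical Association*, 2, 139–144.

[16] Siegel J. W., and Wojtowytsch S. (2023), "A Qualitative Difference Between Gradient Flows of Convex Functions in Finite- and Infinite-Dimensional Hilbert Spaces," arXiv:2310.17610.

[17] Taylor A. B., Hendrickx J. M., and Glineur F. (2017), "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," *Mathematical Programming*, 161, 307–345.

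[18] Wang A. L. (2025), "Optimal Subgradient Methods for Lipschitz Convex Optimization with Error Bounds," arXiv:2512.13863.
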